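# The Price of an Unknown Multiplier in Penalty-Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs for which neither a bound $K$ on the least multiplier norm nor a bound $D$ on the initial distance to the solutions is known. No deterministic rule that uses exact proximal steps and local information can ensure asymptotic feasibility and keep the exact penalty parameter bounded in terms of $K$ alone. Under an $O(1/n)$ feasibility requirement, we find the best bound on the parameter up to absolute constants. We then consider all subgradient methods, possibly randomized, for Lipschitz programs of unrestricted dimension. An error $O((K^p+D^q)/\sqrt n)$ in the optimal value can be guaranteed simultaneously for all $K,D\ge1$ if and only if $1/p+1/q\le1$.

**Key Words.** Exact penalty functions, proximal methods, penalty parameter updates, lower complexity bounds, parameter-free methods.

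## 1. Introduction

Given real-valued convex functions $f,f_1,\dots,f_m$ on $\mathbb R^N$, consider the program

$$(\mathrm P)\qquad \alpha=\inf\{f(x):x\in C\},\qquad C=\{x:f_i(x)\le0,\ i=1,\dots,m\}.$$

Assume that its solution set $S$ is nonempty, and put

$$\phi=\sum_{i=1}^m f_i^+,\qquad k_B=\inf\{k\ge0:\ f+k\phi\ge\alpha\text{ on }\mathbb R^N\}.\tag{1}$$

By the minimax theorem, $k_B$ is the least $\ell_\infty$ norm of a Kuhn–Tucker multiplier. For $k>k_B$, the minimizers of $f+k\phi$ are the points of $S$.

Auslender, Crouzeix, and Fedit (Ref. 1) solve (P) by an inexact form of the iteration

$$x_n=\operatorname{prox}(x_{n-1}\mid f+k_n\phi),\qquad n\ge1,\tag{2}$$

where $\operatorname{prox}(x\mid F)$ minimizes $F+\frac12\|\cdot-x\|^2$. Their Algorithm A1 replaces $k$ by $2k+1$ whenever the constraint violation exceeds a tolerance. Under Slater's condition and a compactness assumption, they prove that the parameter settles at a finite value $k^*$.

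Their case for the efficiency of the method rests on the expectation, stated in their Remark 2.6, that $k^*$ is close to $k_B$ when $k_B$ is moderate. They also observe, in their Section 3.2, that the method does without the constant used by Rockafellar (Ref. 2) to balance the proximal and penalty terms. We ask whether any rule can keep $k^*$ close to $k_B$, and whether any method can find the right balance by itself.

For $K,D\ge1$, let $\mathcal P(K,D)$ be the class of programs, each with a starting point $x_0$, such that

$$k_B\le K,\qquad d(x_0,S)\le D.$$

Section 2 treats deterministic rules that choose $k_n$ in (2) from local information. Every such rule that ensures asymptotic feasibility takes arbitrarily large values on polyhedral programs in the plane with $k_B\le1$.

The overshoot can be measured precisely. Let $\Theta\ge1$ be nondecreasing, and require only that $\phi(x_n)\le\Theta(K)/n$ on $\mathcal P(K,1)$ for each $K$. Then the best bound for $k^*$ on $\mathcal P(K,D)$ is, up to absolute constants,

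$$K+\kappa_\Theta(D),\qquad \kappa_\Theta(D)=\sup\{\kappa>0:\ 25\,\kappa\,\Theta(6\kappa)<D^2\}.\tag{3}$$

One modification of Algorithm A1, with exact steps, attains this bound for all $K$ and $D$. It needs neither Slater's condition nor compactness.

Section 3 shows that the loss persists when (2) is replaced by any method based on values and subgradients. For 1-Lipschitz $f$ and $\phi$, a method that knows $K$ and $D$ obtains the optimal value within $O(KD/\sqrt n)$ after $n$ evaluations. Knowing one of the two numbers is enough, up to a logarithm. If neither is known, a dimension-free bound $G(K,D)/\sqrt n$ must satisfy the Young-type inequality

$$G(K,1)+G(1,D)\ge c_0KD,\qquad K,D\ge1,\tag{4}$$

for some $c_0>0$. Condition (4) is also sufficient, exactly for $G=K^p+D^q$ and up to a logarithm for every nondecreasing $G$. In particular, the least attainable power of $KD$ is its square.

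Rules for limiting the growth of an exact penalty parameter have also been given by Kiwiel (Ref. 3), by Byrd, Nocedal, and Waltz (Ref. 4), and by Diouane, Gollier, and Orban (Ref. 5). Lan and Monteiro (Ref. 6) search for the multiplier norm by guessing and checking, over a given compact set. We know of no earlier lower bound valid for all rules. The oracle bounds of Nemirovski and Yudin (Ref. 7) and of Ouyang and Xu (Ref. 8) concern classes whose constants are fixed in advance.

The closest results come from parameter-free optimization. Without functional constraints, an unknown distance costs at most a doubly logarithmic factor (Carmon and Hinder, Ref. 9). Larger losses are known when the distance and the size of the gradients are both unknown, in online learning (Cutkosky and Boahen, Ref. 10) and in stochastic optimization (Carmon and Hinder, Ref. 11). Like Ref. 11, we compare instances that a method cannot distinguish. Here, however, the information is exact and the Lipschitz constants are known. A single constraint causes the loss.

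## 2. Theoretical Results

A program is called *regular* if $C$ is compact and Slater's condition holds. Theorem 2.4 of Ref. 1 applies to every regular program.

A *rule* is a deterministic procedure that proceeds by trials. At each trial it chooses $k\ge0$ and computes $y=\operatorname{prox}(x\mid f+k\phi)$, where $x$ is the current iterate. It then accepts $y$ as the next iterate or rejects it.

Rules are required to be local, in the following sense. Suppose that two programs with the same $x_0$ have produced the same trial points so far, and that their functions $f,f_i$ agree near $x_0$ and near these points. Then the next decision is the same for both.

We write $k^*$ for the supremum of the values tried. For a rule that never decreases $k$, this is the final or limiting value. Algorithm A1 with exact steps is a rule.

The lower bounds use two programs in the plane. Let $\kappa\ge1/6$, $D\ge1$, and $\beta>0$. Write $x=(t,w)$, and take

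$$x_0=0,\qquad f(x)=-2\kappa\beta(t+w).$$

Each program has one constraint function:

$$\begin{aligned}
(\mathrm P')\qquad f_1(x)&=\beta\max\{t,\ w-t-1,\ -t-1,\ -w-1\},\\
(\mathrm P'')\qquad f_1(x)&=\beta\max\{t,\ 2\kappa(t+w-D),\ -t-1,\ -w-1\}.
\end{aligned}$$

**Lemma 2.1.** Both programs are regular, $(\mathrm P')\in\mathcal P(6\kappa,1)$, and $(\mathrm P'')\in\mathcal P(1,D)$. Moreover, every rule has the following properties.

(i) On $(\mathrm P')$, as long as no value $k>\kappa$ has been chosen, $\phi(x_n)\ge n\kappa\beta^2$.

(ii) Suppose that, on $(\mathrm P')$, the first value $k>\kappa$ is chosen when fewer than $n$ trials have been accepted. If $4n\kappa\beta<D$, the same value is chosen on $(\mathrm P'')$.

**Proof.** Both feasible sets are bounded, and $(-\frac12,-\frac12)$ is strictly feasible for both. In $(\mathrm P')$, the point $(0,1)$ is feasible, and

$$f(x)-f(0,1)=-4\kappa\beta t-2\kappa\beta(w-t-1)\ge-6\kappa\phi(x).$$

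In $(\mathrm P'')$, the point $(0,D)$ is feasible, and

$$f(x)-f(0,D)=-2\kappa\beta(t+w-D)\ge-\phi(x).$$

These two points are therefore optimal, and the bounds on $k_B$ follow.

Let $T$ be the convex cone $\{0\le t\le w\le2t\}$. In $(\mathrm P')$, we have $f_1=\beta t$ near every point of $T$. For $x\in T$ and $0\le k\le\kappa$, the point

$$y=x+\beta(2\kappa-k,\ 2\kappa)$$

lies in $T$ and has a positive first coordinate. Hence $x-y$ is the gradient of $f+k\phi$ at $y$, and $y$ is the trial point. Each accepted step increases $t$ by at least $\kappa\beta$, which proves (i).

A step increases $t+w$ by at most $4\kappa\beta$. In the situation of (ii), all earlier trial points thus lie in $T\cap\{t+w<D\}$. Near this set, the constraint function of $(\mathrm P'')$ also equals $\beta t$. By induction on the trials, the two runs agree up to and including the choice of $k>\kappa$. □

Let $\Theta:[0,\infty)\to[1,\infty)$ be nondecreasing. A rule is *$\Theta$-feasible* if, for each $K\ge1$ and each program in $\mathcal P(K,1)$, it produces an infinite sequence with

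$$\phi(x_n)\le\Theta(K)/n,\qquad n\ge1.$$

Nothing is required when $d(x_0,S)>1$.

**Theorem 2.1.** (a) Suppose that a rule produces an infinite sequence with $\liminf\phi(x_n)=0$ on every regular polyhedral program in $\mathbb R^2$. Then $k^*$ is unbounded over the programs of this kind with $k_B\le1$.

(b) For every $\Theta$-feasible rule and all $K,D\ge1$, the supremum of $k^*$ over the regular polyhedral programs in $\mathbb R^2$ belonging to $\mathcal P(K,D)$ is at least

$$\max\{K/6,\ \kappa_\Theta(D)\}.$$

**Proof.** (a) Fix $\kappa$ and $\beta$. By Lemma 2.1(i), the rule must choose a value above $\kappa$ on $(\mathrm P')$. By Lemma 2.1(ii), it does so on $(\mathrm P'')$ when $D$ is large enough.

(b) Lemma 2.1(i) with $\kappa=K/6$ gives $k^*>K/6$ on $(\mathrm P')$, which belongs to $\mathcal P(K,1)\subset\mathcal P(K,D)$.

Now let $1/6\le\kappa<\kappa_\Theta(D)$. Choose any $n\ge1$, and put $\beta=D/(5n\kappa)$. If $x_n$ were produced on $(\mathrm P')$ without trying a value above $\kappa$, we would have

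$$n\phi(x_n)\ge n^2\kappa\beta^2=D^2/(25\kappa)>\Theta(6\kappa).$$

This contradicts $\Theta$-feasibility. Since $4n\kappa\beta<D$, Lemma 2.1(ii) gives $k^*>\kappa$ on $(\mathrm P'')$. □

In both parts, $\beta$ may be arbitrarily small, so all the functions can be taken 1-Lipschitz.

**Remark 2.1.** In $(\mathrm P')$, the function $f+k\phi$ is unbounded below for $k\le\kappa$. The conclusion of (a) also holds in the class of programs, not necessarily polyhedral, that satisfy Slater's condition and have an inf-compact objective. Take $x_0=(1,1)$, $W=2$, and

$$f=|t-1|+(|w|-W)^+,\qquad f_1=t/(2\kappa)+w^2/2.$$

A trial with $k\le\kappa$ maps $(1,w)$, where $0<w\le1$, to $(1,w/(1+k))$. At that point, $\phi\ge1/(2\kappa)$. So a value above $\kappa$ is chosen after finitely many trials, and all earlier points have $w>\eta$ for some $\eta>0$.

Replace $w^2/2$ by $\eta w-\eta^2/2$ for $w\le\eta$, and increase $W$ until $(1,-W)$ is feasible. The rule makes the same choice on the new program, for which $k_B=0$.

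To match Theorem 2.1(b), we show that $n\phi(x_n)$ cannot reach a new maximum once the parameter is large. The way in which the parameter was increased is irrelevant.

**Lemma 2.2.** Consider a program in $\mathcal P(K,D)$. Let $x_1,\dots,x_n$ satisfy (2) with $0\le k_1\le\dots\le k_n$. Let $\theta>0$, and suppose that $i\phi(x_i)\le\theta$ for $1\le i<n$. Then

$$n\,(f(x_n)-\alpha)\le\tfrac12D^2+\theta k_n.\tag{5}$$

If, in addition, $n\phi(x_n)\ge\theta$, then

$$k_n\le6K+2D^2/\theta.\tag{6}$$

**Proof.** Choose $x^*\in S$ with $\|x_0-x^*\|\le D$, and set

$$F_i=f+k_i\phi-\alpha,\qquad \Gamma_i=F_i(x_i),\qquad \phi_i=\phi(x_i),$$

$$r_i=\|x_i-x^*\|,\qquad s_i=\|x_i-x_{i-1}\|,\qquad \Delta_i=k_i-k_{i-1}\quad(i\ge2).$$

(a) The optimality condition for (2) reads

$$F_i(x)\ge\Gamma_i+(x_{i-1}-x_i,\ x-x_i),\qquad x\in\mathbb R^N.\tag{7}$$

Taking $x=x^*$, and using (1), we obtain

$$\Gamma_i\le\tfrac12(r_{i-1}^2-r_i^2-s_i^2),\tag{8}$$

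$$(k_i-K)\phi_i\le\Gamma_i\le r_is_i.\tag{9}$$

Taking $x=x_{i-1}$ gives

$$\Gamma_i+s_i^2\le\Gamma_{i-1}+\Delta_i\phi_{i-1},\qquad i\ge2.\tag{10}$$

Add $i-1$ times (10) to (8), and sum over $i\le j$. Since $(i-1)\phi_{i-1}\le\theta$, it follows for $1\le j\le n$ that

$$\tfrac12r_j^2+j\Gamma_j+\sum_{i=1}^j(i-\tfrac12)s_i^2\le\tfrac12D^2+\theta k_j.\tag{11}$$

This proves (5). For the rest of the proof, assume that $n\phi_n\ge\theta$. We may also assume that $k_n>K$.

(b) If $k_j\le K$, then $j<n$, and (9) gives $j\Gamma_j\ge-(K-k_j)\theta$. By (11), $r_j^2\le D^2+2\theta K$. If $k_j>K$, then $\Gamma_j\ge0$, and (8) gives $r_j\le r_{j-1}$. Hence

$$r_n^2\le D^2+2\theta K.\tag{12}$$

(c) We compare the last step with the tail averages

$$M_l=\frac1{n-l}\sum_{i=l+1}^n s_i^2,\qquad0\le l<n.$$

Shamir and Zhang (Ref. 12) use this device for function values in stochastic gradient descent.

Let $1\le l<n$. Inequality (7), with $i=l$ and $x=x_n$, yields

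$$\Gamma_n-(k_n-k_l)\phi_n\ge\Gamma_l-s_l\sum_{i=l+1}^n s_i.$$

Combine this with the sum of (10) over $l<i\le n$. Since $s_i^2-s_ls_i\ge\frac12(s_i^2-s_l^2)$, we get

$$\tfrac12(n-l)(M_l-s_l^2)\le\sum_{i=l+1}^n\Delta_i(\phi_{i-1}-\phi_n)\le\theta\sum_{i=l+1}^n\Delta_i\frac{n-i+1}{n(i-1)}.$$

Now $M_l-M_{l-1}=(M_l-s_l^2)/(n-l+1)$, so

$$M_l-M_{l-1}\le\frac{2\theta}{(n-l)(n-l+1)}\sum_{i=l+1}^n\Delta_i\frac{n-i+1}{n(i-1)}.\tag{13}$$

The right-hand sides of (13) are nonnegative. Their sum over $1\le l<n$ is at most $2\theta k_n/n^2$, because

$$\sum_{l=1}^{i-1}\frac1{(n-l)(n-l+1)}=\frac{i-1}{n(n-i+1)}.$$

As $M_{n-1}=s_n^2$, we conclude that $M_l\ge s_n^2-2\theta k_n/n^2$ for $0\le l<n$. Therefore

$$\sum_{i=1}^n(i-\tfrac12)s_i^2=\tfrac n2M_0+\sum_{l=1}^{n-1}(n-l)M_l\ge\tfrac12n^2s_n^2-\theta k_n.\tag{14}$$

(d) Put $z=ns_n$. By (9), (11), and (14),

$$(k_n-K)\theta\le n\Gamma_n\le r_nz,\qquad \tfrac12r_n^2+n\Gamma_n+\tfrac12z^2\le\tfrac12D^2+2\theta k_n.$$

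It follows that

$$\tfrac12(z-r_n)^2\le\tfrac12D^2+2\theta k_n-2n\Gamma_n\le\tfrac12D^2+2\theta K.$$

Using (12), we finally obtain

$$(k_n-K)\theta\le r_n^2+r_n(z-r_n)\le\tfrac32r_n^2+\tfrac12(z-r_n)^2\le2D^2+5\theta K,$$

which is (6). □

**Algorithm A2.** Fix a nondecreasing function $\theta:[1,\infty)\to(0,\infty)$. Start with $k=1$ and $n=1$, and repeat the following steps.

1. Compute $y=\operatorname{prox}(x_{n-1}\mid f+k\phi)$.
2. If $\phi(y)>\theta(k)/n$, reject $y$ and double $k$. Otherwise, set $x_n=y$ and $k_n=k$, and increase $n$ by one.

**Theorem 2.2.** On every program in $\mathcal P(K,D)$, Algorithm A2 has the following properties.

(a) Every rejected value $k$ satisfies $k\le6K+2D^2/\theta(k)$. Thus $k^*$ is finite, and there are exactly $\log_2k^*$ rejections.

(b) With $\theta^*=\theta(k^*)$, for all $n\ge1$,

$$\phi(x_n)\le\theta^*/n,\qquad -K\theta^*\le n\,(f(x_n)-\alpha)\le\tfrac12D^2+k^*\theta^*.$$

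(c) The sequence $\{x_n\}$ converges to a point of $S$. For a linear program, the convergence is finite.

**Proof.** For (a), apply (6) with $\theta=\theta(k)$ to the accepted iterates followed by the rejected point. Since $\theta(k)\ge\theta(1)$, the rejected values are bounded. Part (b) follows from the acceptance test, (1), and (5).

After the last rejection, the algorithm is the proximal method for $F=f+k^*\phi$. Hence $F(x_n)\to\inf F$ (Güler, Ref. 13). By (b), this limit is $\alpha$, so $F$ attains its infimum. The exact proximal sequence of such a function converges to a minimizer, and does so finitely if the function is polyhedral (Ref. 14, Theorem 1 and Proposition 8). By (b), the limit lies in $S$. □

**Theorem 2.3.** Let $\Theta:[0,\infty)\to[1,\infty)$ be nondecreasing, and take $\theta(k)=\Theta(k/16)$. Then Algorithm A2 is $\Theta$-feasible and, on every class $\mathcal P(K,D)$,

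$$k^*\le\max\{24K,\ 202\,\kappa_\Theta(D)\}.$$

Hence it is optimal among $\Theta$-feasible rules up to an absolute factor, simultaneously for all $K,D\ge1$.

**Proof.** If $k^*=1$, both claims are clear. Otherwise, $k=k^*/2$ was rejected.

When $D=1$, Theorem 2.2(a) gives $k\le8K$. Then $\theta(k^*)\le\Theta(K)$, which proves $\Theta$-feasibility.

For general $D$, the same inequality shows that either $k\le12K$ or $k\,\Theta(k/16)\le4D^2$. In the second case, $\kappa=k/101$ satisfies $25\kappa\Theta(6\kappa)<D^2$, so $k\le101\kappa_\Theta(D)$. Optimality follows from Theorem 2.1(b). □

For example, if $\Theta(K)=\max\{1,K^s\}$ with $s\ge0$, the best bound on $k^*$ has order

$$K+D^{2/(1+s)}.$$

**Remark 2.2.** The second term in (3) is due entirely to ignorance of $K$. If $K$ is given, take $k_n=2K$ for all $n$. Then $\Delta_i=0$, and (11) holds without the term $\theta k_j$. Together with (9), this gives $n\phi(x_n)\le1/(2K)$ on $\mathcal P(K,1)$, while $k^*=2K$ for every $D$.

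**Remark 2.3.** Algorithm A1 compares $\phi(x_n)$ with a prescribed tolerance $\delta_n$. If $n\delta_n\to0$, as for geometric tolerances, its final parameter has no bound even in terms of both $K$ and $D$.

To see this, take $N=1$, $f=0$, $f_1(t)=\beta(|t|-1)$, and $x_0=3$. This program belongs to $\mathcal P(1,2)$. If $k^*\le\kappa$, exact steps give $\phi(x_n)\ge\beta$ for $n\le1/(\kappa\beta)$. For small $\beta$, the test then fails at every $n$ between $1/(2\kappa\beta)$ and $1/(\kappa\beta)$, and so many increases contradict $k^*\le\kappa$.

## 3. Computational Efficiency

A large penalty parameter matters because it makes the subproblems more expensive. We now count evaluations of the data, and allow any use of them.

Let $\mathcal L(K,D)$ consist of the programs in $\mathcal P(K,D)$, of any dimension, for which $x_0=0$ and both $f$ and $\phi$ are 1-Lipschitz. An *oracle* returns the value and one subgradient of $f$ and of each $f_i$ at a requested point. A *method* receives the dimension and a budget $n$, makes at most $n$ oracle calls, and returns a point $\hat x$. It may be randomized. This model includes the algorithms of Ref. 1 with a subgradient or bundle inner solver, whatever their penalty parameters, proximal parameters, and tolerances.

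A function $G:[1,\infty)^2\to(0,\infty)$, nondecreasing in each variable, is *attainable* if there are one method and one constant $c$ such that

$$\mathbb E\,|f(\hat x)-\alpha|\le c\,G(K,D)/\sqrt n$$

for all $n\ge1$, all $K,D\ge1$, all programs in $\mathcal L(K,D)$, and all oracles.

**3.1.** As in Section 2, a nearby solution with a large multiplier can be confused with a distant solution with a small one.

**Theorem 3.1.** Let $K,D\ge1$ and $n\ge K^2$. For every method, at least one of the following holds for some regular polyhedral program in $\mathbb R^{4n+1}$ and some oracle.

(a) The program belongs to $\mathcal L(1,D)$ and has $k_B=0$. With probability at least $1/4$,

$$f(\hat x)-\alpha\ge\frac{KD}{9\sqrt n}.$$

(b) The program belongs to $\mathcal L(K,1)$ and has $x_0\in S$. With probability at least $1/4$,

$$\alpha-f(\hat x)\ge\frac{KD}{9\sqrt n}\qquad\text{and}\qquad\phi(\hat x)\ge\frac{D}{9\sqrt n}.$$

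**Proof.** (i) Put $a=D/\sqrt{5n}$ and $\tau=Ka$, and write $x=(t,w)\in\mathbb R\times\mathbb R^{4n}$. For $\sigma\in\{-1,1\}^{4n}$, set

$$h(w)=\|w+a\sigma\|_\infty-a,\qquad f(x)=\tfrac12|t-\tau|.$$

Consider the two programs with objective $f$ and constraint function

$$\begin{aligned}
(\mathrm P'_\sigma)\qquad f_1(x)&=\tfrac12\max\{t/K+h^+(w),\ -t-1\},\\
(\mathrm P''_\sigma)\qquad f_1(x)&=\tfrac12\max\{t/K+h(w),\ -t-1\}.
\end{aligned}$$

All these functions are 1-Lipschitz. Both feasible sets are compact, and $(-\frac12,0)$ is strictly feasible.

In $(\mathrm P'_\sigma)$, the origin is feasible, and

$$f+K\phi\ge\tfrac12(\tau-t)+\tfrac12t=f(0).$$

So $0\in S$, $\alpha=\tau/2$, and $k_B\le K$.

In $(\mathrm P''_\sigma)$, the point $(\tau,-a\sigma)$ is feasible and minimizes $f$ on the whole space. So $\alpha=0$ and $k_B=0$. The squared norm of this point is $a^2(K^2+4n)\le D^2$.

(ii) We use the familiar hidden-sign oracle for the maximum norm (Refs. 7 and 15). Given $w$, order the indices by decreasing $|w_i|$, breaking ties by index. Inspect the signs $\sigma_i$ in this order, and stop at the first $i$ with $\sigma_iw_i\ge0$.

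Suppose that such an index $i$ is found. For every later index $j$,

$$|w_i+a\sigma_i|=|w_i|+a\ge|w_j+a\sigma_j|.$$

Thus $h(w)\ge0$, and the maximum defining $h$ is attained at an inspected index. The first maximizing index supplies a subgradient of $h$, which is also a subgradient of $h^+$ at $w$. Both oracles can therefore give the same answer, determined by the query and the inspected signs.

If no such index is found, all $4n$ signs have been inspected, and each oracle gives any valid answer.

(iii) Draw $\sigma$ uniformly, and run the method on $(\mathrm P''_\sigma)$. Given the past, the signs not yet inspected are independent and uniform. Each newly inspected sign stops the current scan with probability at least $1/2$. A call therefore inspects at most two new signs in expectation.

By Markov's inequality, with probability at least $1/2$, fewer than $4n$ signs are inspected during the whole run. On this event, the run on $(\mathrm P'_\sigma)$ with the same random choices is identical and returns the same point $\hat x=(\hat t,\hat w)$.

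If $|\hat t-\tau|\ge\tau/2$, then $f(\hat x)-\alpha\ge\tau/4$ in $(\mathrm P''_\sigma)$. Otherwise, in $(\mathrm P'_\sigma)$,

$$K\phi(\hat x)\ge\alpha-f(\hat x)\ge\tau/4.$$

One of these two cases has probability at least $1/4$, and this remains true for some fixed $\sigma$. Finally, $\tau/4\ge KD/(9\sqrt n)$. □

**3.2.** The matching method uses the penalty-proximal step with $f+k\phi$ replaced by its linearization. It follows the guess-and-check pattern of Refs. 6 and 9, with the guesses for $K$ and $D$ increased together.

**Algorithm A3.** Fix nondecreasing sequences $K_j\ge1$ and $D_j\ge1$, $j\ge0$. Stage $j$ starts at $z_0=0$ and computes

$$z_{i+1}=z_i-\lambda_jg_i,\qquad g_i\in\partial(f+2K_j\phi)(z_i),\qquad\lambda_j=\frac{D_j}{3K_j\sqrt n}.$$

The $l$th call of the stage is accepted if

$$\|z_l\|\le3D_j\qquad\text{and}\qquad\sum_{i<l}\phi(z_i)\le3D_j\sqrt n.\tag{15}$$

Otherwise, it is rejected and stage $j+1$ begins. Start with stage $0$, and stop after $n$ calls in all.

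Let $J$ be the number of rejections, and let $n_j$ be the number of accepted calls in stage $j$. Set

$$\omega_j=\max\{K_j/K_J,\ D_j/D_J\},\qquad\Omega=\sum_{j=0}^J\omega_j.$$

If $J>n/2$, return $\hat x=0$. Otherwise, choose $j\le J$ maximizing $n_j/\omega_j$, and return the average of the points $z_0,\dots,z_{n_j-1}$ of that stage.

**Theorem 3.2.** Consider a program in $\mathcal L(K,D)$, and let $I$ satisfy $K_I\ge K$ and $D_I\ge D$. Then $J\le I$, $\Omega\le I+1$, and

$$|f(\hat x)-\alpha|\le22\,\Omega\,K_ID_I/\sqrt n.\tag{16}$$

If $n\ge2I$, the same bound holds for $K\phi(\hat x)$.

**Proof.** Choose $x^*\in S$ with $\|x^*\|\le D$. In stage $j$, we have $\|g_i\|\le3K_j$. Expanding $\|z_{i+1}-x^*\|^2$ and summing gives, for $l\le n$,

$$\lambda_j\sum_{i<l}\bigl[f(z_i)+2K_j\phi(z_i)-\alpha\bigr]\le\tfrac12\|x^*\|^2-\tfrac12\|z_l-x^*\|^2+\tfrac12D_j^2.\tag{17}$$

For $j=I$, each bracket is at least $K_I\phi(z_i)\ge0$. Hence

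$$\|z_l-x^*\|\le\sqrt2\,D_I,\qquad\sum_{i<l}\phi(z_i)\le\frac{D_I^2}{\lambda_IK_I}=3D_I\sqrt n.$$

So (15) never fails in stage $I$. This proves $J\le I$, and $\Omega\le I+1$ follows from $\omega_j\le1$.

Suppose that $J\le n/2$, and let $j$ be the chosen stage. Since $\sum_i n_i=n-J$, we have $n_j/\omega_j\ge n/(2\Omega)$. For $l=n_j$, condition (15) holds, and the right-hand side of (17) is at most $3D_jD+\frac12D_j^2$. By convexity,

$$f(\hat x)-\alpha\le11K_jD_I\sqrt n/n_j,$$

$$\alpha-f(\hat x)\le K\phi(\hat x)\le3K_ID_j\sqrt n/n_j.$$

Both $K_jD_I$ and $K_ID_j$ are at most $\omega_jK_ID_I$. This proves (16) and the bound on $K\phi(\hat x)$ in this case, which always occurs when $n\ge2I$.

If $J>n/2$, then $|f(0)-\alpha|\le D\le D_I$. Since $\omega_j\ge1/K_J$, we have $\Omega K_I\ge J+1>\sqrt n/2$, and (16) follows again. □

If $K$ is known, take $K_j=K$ and $D_j=2^j$. If $D$ is known, take $K_j=2^j$ and $D_j=D$. In either case, (16) gives $KD/\sqrt n$ up to a logarithm.

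**3.3.** We can now describe what is attainable when neither number is known.

**Theorem 3.3.** Let $G:[1,\infty)^2\to(0,\infty)$ be nondecreasing in each variable.

(a) If $G$ is attainable, then (4) holds for some $c_0>0$.

(b) If (4) holds for some $c_0>0$, then $G\cdot[2+\log_2(G/G(1,1))]$ is attainable by a deterministic method.

(c) For $p,q>0$, each of the functions $K^p+D^q$ and $K^pD^q$ is attainable if and only if

$$1/p+1/q\le1.$$

**Proof.** (a) Take $n\ge K^2$ in Theorem 3.1. If $c$ is the constant in the definition of attainability, then

$$c\max\{G(1,D),\ G(K,1)\}\ge KD/36.$$

(b) Put $G_0=G(1,1)$, and define

$$K_j=\sup\{K\ge1:G(K,1)\le2^jG_0\},\qquad D_j=\sup\{D\ge1:G(1,D)\le2^jG_0\}.$$

By (4), these numbers are finite, and $c_0K_jD_j\le2^{j+1}G_0$. Given $K$ and $D$, let $I=\lceil\log_2(G(K,D)/G_0)\rceil$. Then

$$K_I\ge K,\qquad D_I\ge D,\qquad K_ID_I\le4G(K,D)/c_0,$$

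and Theorem 3.2 applies.

(c) For necessity, put $K=s^{1/p}$ and $D=s^{1/q}$ in (4), and let $s\to\infty$.

For sufficiency, take $K_j=2^{j/p}$, $D_j=2^{j/q}$, and $I=\lceil\log_2\max\{K^p,D^q\}\rceil$. Then

$$K_ID_I\le2^I\le2\max\{K^p,D^q\},\qquad\Omega\le\bigl(1-2^{-1/\max\{p,q\}}\bigr)^{-1}.$$

Both functions in (c) dominate $\max\{K^p,D^q\}$, so (16) completes the proof. □

**Remark 3.1.** Let $\Psi=G(\cdot,1)$, and let $\Psi^*(u)=\sup_{K\ge1}[Ku-\Psi(K)]$. By (4), every attainable $G$ satisfies

$$2G(K,D)\ge\Psi(K)+\Psi^*(c_0D).$$

Thus every method with such a guarantee fixes, at least implicitly, a balance between the distance and the multiplier. For instance, if $G(1,D)=O(D\log(2+D))$, then $G(K,1)$ grows at least exponentially in $K$. To see this, choose $\log D$ proportional to $K$ in (4), with a small constant.

**Remark 3.2.** The obstruction remains if objective values below $\alpha$ are not counted as errors. When $D$ is known, the switching subgradient method gives

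$$\max\{f(\hat x)-\alpha,\ \phi(\hat x)\}=O(D/\sqrt n)$$

whatever the multiplier (Refs. 7 and 16). When $D$ is unknown, no method bounds the expectation of this quantity by $H(D)/\sqrt n$ for all $n$ on all the classes $\mathcal L(K,D)$, for any real-valued function $H$. Indeed, both alternatives of Theorem 3.1 contradict such a bound once $D>36H(1)$ and $KD>36H(D)$.

Three points are left open. Algorithm A2 has been analyzed only with exact proximal steps. Theorem 3.1 uses a dimension that grows with $n$. Finally, for general $G$, we have not determined the least factor that can replace the logarithm in Theorem 3.3(b).
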